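# The Minimax Sub-Sampling Error of Fair Model-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair model-based clustering scales to large datasets by evaluating its fairness constraint on a random sub-sample. Park, Kim, Lee and Kim (2026) bound the resulting error for Gaussian mixtures by $C\sqrt{d/n'}$, where $n'$ is the size of the smaller sub-sampled group and $C$ deteriorates with the number of clusters, the smallest mixture weight and the smallest variance. We determine the minimax error up to a universal constant, jointly in all of these parameters. It is $\sqrt{V/n'}$ for an explicit $V$ that does not involve the mixture weights and is always $O(Kd^2\log K)$. The upper bound holds in every dimension. The matching lower bound holds against all estimators when $d\ge 9$ and $K$ is below an exponential threshold. Some such threshold is necessary, since we also give a bound independent of $K$. The main tool is an exact representation of the softmax as a Gaussian smoothing of a three-vote majority rule.

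## 1. Introduction

A clustering is fair when the sensitive groups are spread over the clusters in similar proportions (Chierichetti et al. 2017). Checking this requirement involves every data point, which makes it expensive to enforce on large datasets.

Park et al. (2026) address this cost with Fair Model-based Clustering (FMC). FMC fits a finite mixture model, assigns points by their posterior probabilities, and penalizes a fairness gap $\Delta$ computed on a sub-sample. Their main theoretical result, Proposition 1, states that the sub-sampled gap is uniformly close to the full gap over a bounded set of Gaussian mixtures.

That result does not say how large the sub-sample has to be. Its constant diverges when a cluster is allowed to be small or narrow, and no lower bound accompanies it. This paper finds the required size. Our contributions are as follows.

- We prove an upper bound with explicit dependence on every parameter (Theorem 1). It needs no condition on the mixture weights, stays bounded as the variances tend to zero, and has no logarithm of the sample size.
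- We prove a lower bound for every estimator of the gap, within the parameter set of Park et al. (Theorem 2). It matches the upper bound up to a universal constant below a threshold on $K$. The logarithm of the threshold has the optimal order, up to additive $O(\log d)$ terms.
- We give a smoothing identity for the softmax (Lemma 3). It yields a Rademacher bound for general softmax models (Proposition 4) without the logarithmic losses of vector contraction.

## 2. Review of Existing Bounds

There are three kinds of earlier bounds for this problem.

**(1) Parameter covering.** In the notation of Section 3, Proposition 1 of Park et al. (2026) states that, with probability at least $1-\delta$,

$$
\sup_{\Theta\in\Phi_{\xi,\zeta,\nu}}|\Delta(\Theta)-\Delta(\Theta;\mathcal D_n)|\le 4C(\xi,\zeta,\nu,R)\sqrt{\frac d{n'}}+8\sqrt{\frac{2\log(8/\delta)}{n'}}. \tag{1}
$$

The constant in their proof is at least of order $\sqrt K\{\xi^{-1}+\zeta^{-2}(R+\nu)^2\}$. Their covering step treats the parameter as $d$-dimensional, although the mixture has order $Kd^2$ parameters. As written, it therefore does not give the factor $\sqrt d$. Theorem 1 shows that (1) is nevertheless true.

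**(2) Vector contraction.** Consider the softmax of $K$ affine functions with coefficient norm at most $\rho$ on the unit ball. Maurer (2016) gives Rademacher complexity $O(K\rho/\sqrt n)$. Foster and Rakhlin (2019) give $O(\rho\sqrt{K/n}\,\log^{3/2+\eta}n)$ for any fixed $\eta>0$. Attias and Kontorovich (2024) bound the fat-shattering dimension at scale $\gamma$ by $O(K\rho^2\log K/\gamma^2)$. These results use only Lipschitz continuity, and they grow polynomially in $\rho$.

**(3) VC counting.** Intersections of $K$ half-spaces in $\mathbb R^d$ have VC dimension $O(dK\log K)$ (Blumer et al. 1989), and this is tight for $d\ge4$ (Csikós, Mustafa and Kupavskii 2019). Anthony (2026) treats nearest-prototype rules. The unconstrained case of our upper bound follows routinely from such counting. Counting does not, however, exploit bounds on the means and variances, and these lower bounds do not respect them.

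Our upper bound uses the PAC-Bayes method with Gaussian posteriors (Langford and Shawe-Taylor 2002). Biggs and Guedj (2022) apply this method to networks that are exact Gaussian averages, and Lemire Paquin, Chaib-Draa and Giguère (2026) bound the error of derandomizing smooth predictors. Lemma 3 makes the softmax an exact average for every $K$. Its case $K=2$ is the identity of George and Mudholkar (1981): a logistic variable is distributed as the median of three logistic variables plus an independent Laplace variable.

## 3. Gaussian Mixture Models

### 3.1 Assignment Map

Let $K\ge2$, and let $\Theta=(\pi_k,\mu_k,\Sigma_k)_{k\in[K]}$ be a Gaussian mixture on $\mathbb R^d$ with positive weights. Write $\sigma_k(z)=e^{z_k}/\sum_le^{z_l}$ for the softmax. The assignment map is $\psi(x;\Theta)=\sigma(z(x))$, where

$$
z_k(x)=-\tfrac12x^\top A_kx+\langle A_k\mu_k,x\rangle+b_k,\qquad A_k=\Sigma_k^{-1}, \tag{2}
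$$

and $b_k=\log\pi_k+\frac12\log\det A_k-\frac12\mu_k^\top A_k\mu_k$.

The set $\Phi_{\xi,\zeta,\nu}$ of Park et al. consists of the mixtures with all $\pi_k\in(\xi,1-\xi)$, all $\|\mu_k\|\le\nu$, and all eigenvalues of each $\Sigma_k$ in $(\zeta,1/\zeta)$. It is empty unless $\xi<1/K$. Our upper bound holds on the larger set

$$
\Phi_{\zeta,\nu}=\{\Theta:\ \|\mu_k\|\le\nu\text{ and }\Sigma_k\succeq\zeta I\text{ for all }k\}.
$$

### 3.2 Fairness Gap and Its Sub-Sampled Version

The dataset $\mathcal D=\mathcal D^{(1)}\cup\mathcal D^{(2)}$ is a finite multiset with two sensitive groups, contained in the ball $\{\|x\|\le R\}$. Let $P_s$ denote averaging over $\mathcal D^{(s)}$. The gap is

$$
\Delta(\Theta)=\max_{k\in[K]}|P_1\psi_k(\cdot;\Theta)-P_2\psi_k(\cdot;\Theta)|.
$$

The sub-sample $\mathcal D_n$ is drawn with replacement, and $\Delta(\Theta;\mathcal D_n)$ is its gap. We condition on the group counts $n_1,n_2\ge1$, so group $s$ contributes $n_s$ independent draws from $P_s$. Put $n'=\min\{n_1,n_2\}$.

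Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. Matrix norms are operator norms unless marked $F$.

## 4. Sub-Sampling a Fair Mixture Model

### 4.1 Upper Bound

Define the scales of the quadratic and linear terms in (2) by

$$
\alpha=\frac{R^2}{\zeta},\qquad \beta=\frac{R(R+\nu)}{\zeta}.
$$

We assume $\alpha\ge1$. For the upper bound this can always be arranged by decreasing $\zeta$. For real $k\ge2$, let

$$
V(k)=k\,d^2\log\min\Big\{k,\,1+\frac{\alpha^2}d\Big\}+k\,d\log\min\Big\{k,\,1+\frac{\beta^2}d\Big\},\qquad
\Gamma=d\log\Big(1+\frac\beta d\Big).
$$

**Theorem 1.** *Let $K_+=\min\{K,e^{11\Gamma}\}$. For every dataset and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{\Theta\in\Phi_{\zeta,\nu}}|\Delta(\Theta)-\Delta(\Theta;\mathcal D_n)|\le C\sqrt{\frac{V(K_+)}{n'}}+\sqrt{\frac{\log(1/\delta)}{n'}}.
$$

*With $Kd^2\log K$ in place of $V(K_+)$, the bound holds over all $K$-component Gaussian mixtures.*

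The proof is in Appendix A. Since $V(k)\le k(d\alpha^2+\beta^2)$ and $\Gamma\le\beta$, Theorem 1 implies (1) with a constant of order $\beta\sqrt{\min\{K,e^{11\beta}\}}$. In particular, the constant in (1) need not depend on $\xi$ or $K$.

When $\nu\le R$, the function $V$ has three regimes.

| Range of $\alpha=R^2/\zeta$ | Order of $V(K)$ |
|---|---|
| $1\le\alpha^2\le d$ | $Kd\alpha^2$ |
| $d\le\alpha^2\le Kd$ | $Kd^2\log(2\alpha^2/d)$ |
| $\alpha^2\ge Kd$ | $Kd^2\log K$ |

### 4.2 Lower Bound

An *estimator* is any rule that maps the sub-sample to a function $\Theta\mapsto\widehat\Delta(\Theta)$.

**Theorem 2.** *There are universal constants $c,c_*>0$ with the following property. Let $d\ge9$, $\zeta\le1/2$ and $\xi\le1/(4K)$, and put $K_-=\min\{K,\max(2,\lfloor e^{c_*\Gamma}\rfloor)\}$. Fix $n_1,n_2\ge 1$.*

*(a) For some dataset in the ball of radius $R$,*

$$
\mathbb E\sup_{\Theta\in\Phi_{\xi,\zeta,\nu}}\{\Delta(\Theta)-\Delta(\Theta;\mathcal D_n)\}\ge c\min\Big\{1,\sqrt{V(K_-)/n'}\Big\}.
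$$

*(b) For every estimator and every $\delta\in(0,1/8]$, there is a dataset in that ball for which, with probability at least $\delta$,*

$$
\sup_{\Theta\in\Phi_{\xi,\zeta,\nu}}|\Delta(\Theta)-\widehat\Delta(\Theta)|\ge c\min\Bigg\{1,\sqrt{\frac{V(K_-)+\log(1/\delta)}{n'}}\Bigg\}.
$$

The proof is in Appendix B. Part (a) concerns the harmful direction, in which the sub-sample makes a clustering look fairer than it is.

If $K\le e^{c_*\Gamma}$, then $K_-=K_+=K$. Under the hypotheses of Theorem 2, a sub-sample with

$$
n'\asymp\frac{V(K)+\log(1/\delta)}{\varepsilon^2}
$$

is then necessary and sufficient for uniform accuracy $\varepsilon<c$, with universal implied constants. For $d\ge\log K$, the condition on $K$ holds as soon as $\beta\ge C\log K$.

### 4.3 The Softmax as a Smoothed Majority Vote

Draw three independent labels from $\sigma(z)$. Output the first if the first two agree, and the third otherwise. The output has the probability vector

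$$
H_k(z)=\sigma_k(z)^2+\big(1-\|\sigma(z)\|^2\big)\sigma_k(z).
$$

**Lemma 3.** *Let $g\sim N(0,I_K)$, and let $T$ be an independent exponential variable with mean one. Then $\sigma(z)=\mathbb E\,H(z+\sqrt T g)$ for all $z\in\mathbb R^K$.*

The noise level does not shrink with $K$ or with the desired accuracy. This is why no logarithms are lost in the next result.

For $u\in\mathbb R^K$ and $S\subseteq[K]$, write $u_S=\sum_{k\in S}u_k$. For $\mathcal A\subseteq\mathbb R^n$, write $\mathcal R(\mathcal A)=\frac1n\mathbb E\sup_{a\in\mathcal A}\sum_i\epsilon_ia_i$, where the $\epsilon_i$ are independent uniform signs.

**Proposition 4.** *Let $J,r\ge0$ be integers. For $i\in[n]$, fix $\phi_i\in\mathbb R^{p_1}\times\dots\times\mathbb R^{p_J}$ with $\|\phi_i\|\le1$, and fix $\chi_i\in\mathbb R^r$. Let $\mathcal A$ consist of the vectors*

$$
\big(\sigma_S(W\phi_i+B\chi_i+b)\big)_{i\in[n]},
$$

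*where $W=(W_1,\dots,W_J)$ has blocks $W_j\in\mathbb R^{K\times p_j}$ with $\|W_j\|_F^2\le K\rho_j^2$, while $B\in\mathbb R^{K\times r}$, $b\in\mathbb R^K$ and $S\subseteq[K]$ are unrestricted. Then*

$$
\mathcal R(\mathcal A)\le2\sqrt{\frac Kn\sum_{j=1}^Jp_j\log\Big(1+\frac{\rho_j^2}{p_j}\Big)}+C\sqrt{\frac{K(1+r\log K)}n}.
$$

For one block and $r=0$, this is at most $(2\rho+C)\sqrt{K/n}$. Both statements are proved in Appendix A.

### 4.4 Other Covariance Structures and Fairness Measures

The main experiments of Park et al. use a common isotropic covariance. In that case the rate has a dimension-free upper bound.

**Corollary 5.** *(a) For mixtures with $\Sigma_1=\dots=\Sigma_K$, Theorem 1 holds with $V(k)$ replaced by its second summand, which is at most $k\beta^2$. If $\nu\ge R$, so does Theorem 2, already for $\Sigma_k=2\zeta I$.*

*(b) Theorems 1 and 2 hold for the additive gap $\sum_k|P_1\psi_k-P_2\psi_k|$, with the upper bound doubled.*

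## 5. Discussion

We have determined the sub-sample size that FMC requires, up to a universal constant, for $d\ge9$ and $K\le e^{c_*\Gamma}$. Allowing small clusters does not increase this size. Allowing narrow clusters increases it polynomially at first, then logarithmically, and eventually not at all.

For larger $K$, both bounds stop growing, but their thresholds $e^{c_*\Gamma}$ and $e^{11\Gamma}$ have different constants in the exponent. We have not determined the exact threshold, nor the lower bound for $d\le8$. The universal constants are not optimized, so the results give orders of magnitude rather than numerical sample sizes.

## References

- Anthony, M. 2026. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.
- Attias, I.; and Kontorovich, A. 2024. Fat-shattering dimension of $k$-fold aggregations. *JMLR* 25. arXiv:2110.04763.
- Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.
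- Biggs, F.; and Guedj, B. 2022. Non-vacuous generalisation bounds for shallow neural networks. *ICML*.
- Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. 1989. Learnability and the Vapnik–Chervonenkis dimension. *JACM* 36.
- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Chierichetti, F.; Kumar, R.; Lattanzi, S.; and Vassilvitskii, S. 2017. Fair clustering through fairlets. *NeurIPS*.
- Csikós, M.; Mustafa, N.; and Kupavskii, A. 2019. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.
- Eisenstat, D. 2009. $k$-fold unions of low-dimensional concept classes. *Information Processing Letters* 109.
- Eisenstat, D.; and Angluin, D. 2007. The VC dimension of $k$-fold union. *Information Processing Letters* 101.
- Foster, D.; and Rakhlin, A. 2019. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
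- George, E.; and Mudholkar, G. 1981. A characterization of the logistic distribution by a sample median. *Annals of the Institute of Statistical Mathematics* 33.
- Langford, J.; and Shawe-Taylor, J. 2002. PAC-Bayes & margins. *NeurIPS*.
- Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- Lemire Paquin, A.; Chaib-Draa, B.; and Giguère, P. 2026. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105.
- Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. *ALT*.
- Park, J.; Kim, K.; Lee, J.; and Kim, Y. 2026. Fair model-based clustering. arXiv:2602.21509.
- Tsybakov, A. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## A. Proof of Theorem 1

### A.1 Auxiliary Definitions & Lemmas

We use the following standard facts. See Vershynin (2018, Section 8.3) for (F1), and Boucheron, Lugosi and Massart (2013) for (F2) and (F3).

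- **(F1)** A family of VC dimension at most $v\ge1$ on $m\ge v$ points has at most $(em/v)^v$ members. In particular, $m\ge v$ affine functions on $\mathbb R^v$ produce at most $(em/v)^v$ patterns of "$\ge0$" and "$<0$". A set $\mathcal A\subseteq\{0,1\}^n$ of VC dimension at most $v$ has $\mathcal R(\mathcal A)\le C\sqrt{v/n}$.
- **(F2)** If changing the $i$th of several independent arguments changes $F$ by at most $c_i$, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le\exp(\lambda^2\sum_ic_i^2/8)$.
- **(F3)** For probability measures $Q,\Pi$ and bounded $f$, we have $\mathbb E_Qf\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^f$.
- **(F4)** If $h:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $h(0)=0$, then $\mathbb E\sup_a|\sum_i\epsilon_ih(a_i)|\le2L\,\mathbb E\sup_a|\sum_i\epsilon_ia_i|$ (Ledoux and Talagrand 1991, Theorem 4.12). If $h:\mathbb R^2\to\mathbb R$ is $L$-Lipschitz, then $\mathbb E\sup_{(u,v)}\sum_i\epsilon_ih(u_i,v_i)\le\sqrt2L\,\mathbb E\sup_{(u,v)}\sum_i(\epsilon_iu_i+\epsilon_i'v_i)$, with independent signs $\epsilon_i'$ (Maurer 2016).

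**Proof of Lemma 3.** From $\partial_l\sigma_k=\sigma_k(\delta_{kl}-\sigma_l)$ we get

$$
\sum_l\partial_l^2\sigma_k=\sigma_k\sum_l\{(\delta_{kl}-\sigma_l)^2-\sigma_l(1-\sigma_l)\}=2\sigma_k(\|\sigma\|^2-\sigma_k).
$$

Hence $H=\sigma-\frac12\sum_l\partial_l^2\sigma$. Put $u(t)=\mathbb E\,\sigma(z+\sqrt tg)$. The derivatives of $\sigma$ are bounded, so the heat equation gives $\mathbb E\,H(z+\sqrt tg)=u(t)-u'(t)$. Therefore

$$
\mathbb E\,H(z+\sqrt Tg)=\int_0^\infty e^{-t}\{u(t)-u'(t)\}\,dt=u(0)=\sigma(z).\qquad\square
$$

The next lemma handles the unrestricted parameters. For $r=0$ it uses the fact, familiar from power diagrams (Aurenhammer, Hoffmann and Aronov 1998), that the cluster sizes determine the partition.

**Lemma 6.** *Fix $o_i\in\mathbb R^K$ and $\chi_i\in\mathbb R^r$ for $i\in[n]$. The set of vectors $(H_S(o_i+B\chi_i+b))_{i\in[n]}$, over all $B,b,S$, has Rademacher complexity at most*

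$$
a_n:=C\sqrt{K(1+r\log K)/n}.
$$

*Proof.* If $G$ has independent standard Gumbel coordinates, then $\arg\max_k(z_k+G_k)$ has law $\sigma(z)$. Take independent copies $G_{ij}$ for $i\in[n]$ and $j\in[3]$, and let

$$
Z_{ij}=\arg\max_k\,(o_i+G_{ij}+B\chi_i+b)_k,
$$

with ties broken toward the smallest index. Let $Y_i$ be the outcome of the vote among $Z_{i1},Z_{i2},Z_{i3}$. Then $H_S(o_i+B\chi_i+b)=\mathbb E_G\,\mathbb 1\{Y_i\in S\}$. By Jensen's inequality and (F1), it suffices to show that, for fixed $G$, the vectors $(\mathbb 1\{Y_i\in S\})_i$ have VC dimension at most $CK(1+r\log K)$.

Suppose that $m$ indices are shattered, and consider their $3m$ labels $Z_{ij}$.

*Case $r\ge1$.* Put $v=K(r+1)$, and assume $m\ge v$. The labels are determined by the signs of $3m\binom K2$ affine functions of $(B,b)\in\mathbb R^v$. There are $2^K\le2^v$ choices of $S$. By (F1), $2^m\le(3eK^2m/v)^v$, so $m\le Cv\log K$.

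*Case $r=0$.* Write $\iota=(i,j)$ and $w_\iota=o_i+G_{ij}$. Suppose that $b$ and $b'$ give labelings $Z$ and $Z'$ in which each label occurs equally often. Optimality of $Z$ gives

$$
\sum_\iota(w_\iota+b)_{Z_\iota}\ge\sum_\iota(w_\iota+b)_{Z'_\iota}.
$$

The terms in $b$ cancel, and optimality of $Z'$ under $b'$ gives the reverse inequality. So equality holds, and each $Z'_\iota$ is also a maximizer under $b$. The tie rule gives $Z_\iota\le Z'_\iota$, and symmetry gives $Z=Z'$.

There are thus at most $\binom{3m+K-1}{K-1}$ labelings. Hence $2^m\le\{2e(1+3m/K)\}^K$, and $m\le CK$. $\square$

**Proof of Proposition 4.** Put $\Lambda=K\sum_jp_j\log(1+\rho_j^2/p_j)$. Let $\Xi$ be a standard Gaussian matrix with the shape of $W$, and let $g_i\sim N(0,(1-\|\phi_i\|^2)I_K)$. Take $\Xi$, the $g_i$ and $T$ independent. Since $\Xi\phi_i+g_i\sim N(0,I_K)$, Lemma 3 gives

$$
\sigma_S(W\phi_i+B\chi_i+b)=\mathbb E\,H_S\big((W+\sqrt T\,\Xi)\phi_i+\sqrt Tg_i+B\chi_i+b\big).
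$$

For fixed $T=t$ and fixed $(g_i)$, let $Q_W=N(W,tI)$ and

$$
F(\epsilon,U)=\sup_{B,b,S}\frac1n\sum_i\epsilon_iH_S(U\phi_i+\sqrt tg_i+B\chi_i+b).
$$

Moving suprema inside expectations yields

$$
\mathcal R(\mathcal A)\le\mathbb E_{T,(g_i)}\,\mathbb E_\epsilon\sup_W\mathbb E_{U\sim Q_W}F(\epsilon,U). \tag{3}
$$

For each $U$, Lemma 6 gives $\mathbb E_\epsilon F\le a_n$. Since $0\le H_S\le1$, changing one sign changes $F$ by at most $2/n$. By (F2), $\mathbb E_\epsilon e^{\lambda(F-a_n)}\le e^{\lambda^2/(2n)}$ for $\lambda>0$.

Let $\Pi$ be the centered Gaussian law with independent entries, of variance $t+\rho_j^2/p_j$ in block $j$. For every admissible $W$,

$$
\mathrm{KL}(Q_W\|\Pi)=\frac12\sum_j\left\{Kp_j\log\Big(1+\frac{\rho_j^2}{tp_j}\Big)+\frac{Kp_jt+\|W_j\|_F^2}{t+\rho_j^2/p_j}-Kp_j\right\}\le\frac\Lambda2\max\{1,t^{-1}\}=:\kappa.
$$

Apply (F3) to $\lambda(F-a_n)$, take the supremum over $W$, and use Jensen's inequality in $\epsilon$. This gives

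$$
\mathbb E_\epsilon\sup_W\mathbb E_{Q_W}F\le a_n+\inf_{\lambda>0}\Big(\frac\kappa\lambda+\frac\lambda{2n}\Big)=a_n+\max\{1,t^{-1/2}\}\sqrt{\frac\Lambda n}.
$$

Finally, $\mathbb E\max\{1,T^{-1/2}\}\le1+\int_0^1(t^{-1/2}-1)\,dt=2$. Substituting in (3) proves the claim. $\square$

For points $x_1,\dots,x_n$ in the ball of radius $R$, define

$$
\mathcal G=\{(\psi_S(x_i;\Theta))_{i\in[n]}:\ \Theta\in\Phi_{\zeta,\nu},\ S\subseteq[K]\}.
$$

**Lemma 7.** *For every $K$, we have $\mathcal R(\mathcal G)\le12\sqrt{d\,e^{11\Gamma}/n}$.*

*Proof.* First consider $m$ of the points, all within distance $\eta R$ of some $x_0$ with $\|x_0\|\le R$. Put $L=\eta\beta$. Let $\mathcal Q$ consist of the functions

$$
q(x)=-\tfrac12\langle A,xx^\top-x_0x_0^\top\rangle+\langle A\mu,x-x_0\rangle,\qquad 0\preceq A\preceq\zeta^{-1}I,\quad\|\mu\|\le\nu.
$$

At these points, $|q|\le L$ and $\|xx^\top-x_0x_0^\top\|_F\le2\eta R^2$. Since $\|A\|_F\le\sqrt d/\zeta$, the Cauchy–Schwarz inequality gives

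$$
\mathbb E\sup_{q\in\mathcal Q}\Big|\sum_i\epsilon_iq(x_i)\Big|\le\eta(\alpha\sqrt d+\beta-\alpha)\sqrt m\le L\sqrt{dm}.
$$

With $q_k=z_k-z_k(x_0)\in\mathcal Q$, we have $\psi_S=u/v$, where

$$
u=\sum_{k\in S}\psi_k(x_0)e^{q_k},\qquad v=\sum_{k\in[K]}\psi_k(x_0)e^{q_k}.
$$

Both functions lie in the convex hull of $\{0\}\cup\{e^q:q\in\mathcal Q\}$. The ratio $u/v$ is $\sqrt2e^L$-Lipschitz on the convex set $\{0\le u\le v,\ v\ge e^{-L}\}$, and $e^t-1$ is $e^L$-Lipschitz on $[-L,L]$. Extend both maps with the same Lipschitz constants and apply (F4):

$$
\mathbb E\sup_{\Theta,S}\sum_i\epsilon_i\psi_S(x_i)\le4e^L\,\mathbb E\sup_q\Big|\sum_i\epsilon_ie^{q(x_i)}\Big|\le4e^L\big(\sqrt m+2e^LL\sqrt{dm}\big)\le12e^{3L}\sqrt{dm}.
$$

If the ball is partitioned into $M$ such cells, summing over the cells gives $\mathcal R(\mathcal G)\le12e^{3L}\sqrt{dM/n}$.

If $\beta\le d$, take $\eta=1$, $x_0=0$ and $M=1$. If $\beta>d$, take $\eta=d/\beta$ and a net of size $M\le(1+2\beta/d)^d$. In both cases $L\le\Gamma/\log2$ and $M\le e^{2\Gamma}$. Since $6/\log2+2<11$, the lemma follows. $\square$

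### A.2 Main Proof

By (2), $z_k(x)-b_k$ is linear in the two feature blocks

$$
\frac{xx^\top}{\sqrt2R^2}\in\mathbb R^{d^2},\qquad\frac{x}{\sqrt2R}\in\mathbb R^d,
$$

whose joint norm is at most one. The coefficients are $-R^2A_k/\sqrt2$ and $\sqrt2RA_k\mu_k$. Their squared Euclidean norms are at most $d\alpha^2/2$ and $2\beta^2$.

In Proposition 4, each block can be placed either in $\phi$ or in $\chi$. Up to constants, the first block then contributes $Kd^2\log(1+\alpha^2/d)$ or $Kd^2\log K$ under the square root. The second contributes $Kd\log(1+\beta^2/d)$ or $Kd\log K$. Choose the smaller contribution for each block.

Since $\alpha\ge1$, we have $V(k)\ge kd^2\log(1+1/d)\ge kd\log2$ for all $k\ge2$. This absorbs the remaining term $K$, so $\mathcal R(\mathcal G)\le C\sqrt{V(K)/n}$. It also turns Lemma 7 into $\mathcal R(\mathcal G)\le C\sqrt{V(e^{11\Gamma})/n}$. Thus

$$
\mathcal R(\mathcal G)\le C\sqrt{V(K_+)/n}. \tag{4}
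$$

For unrestricted mixtures, place both blocks in $\chi$. This gives (4) with $Kd^2\log K$ in place of $V(K_+)$.

Let $\widehat P_s$ denote averaging over the sub-sample from group $s$, and put $E_s=\sup_{\Theta,S}(\widehat P_s-P_s)\psi_S$. Replacing $S$ by its complement changes the sign, so $E_s$ is also the supremum of the absolute values. The triangle inequality gives

$$
\sup_\Theta|\Delta(\Theta)-\Delta(\Theta;\mathcal D_n)|\le E_1+E_2.
$$

By symmetrization and (4), $\mathbb EE_s\le C\sqrt{V(K_+)/n_s}$. One draw from group $s$ changes $E_1+E_2$ by at most $1/n_s$. By (F2) and Markov's inequality, with probability at least $1-\delta$,

$$
E_1+E_2\le\mathbb E(E_1+E_2)+\sqrt{\tfrac12(n_1^{-1}+n_2^{-1})\log(1/\delta)}.
$$

This proves Theorem 1. $\square$

## B. Proof of Theorem 2

We construct a set of order $V(K_-)$ points that the first assignment probability shatters with a constant margin. We then reduce the estimation of a distribution on this set to the estimation of $\Delta$.

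### B.1 Auxiliary Definitions & Lemmas

Let $c_0=10^{-4}$. Let $\gamma\in(0,1/2]$ be a constant, to be fixed after Lemma 9.

Say that functions $q_1,\dots,q_k$ *cut out* a subset $S$ of a finite set $Y$ if every $e^{q_j}$ is at most $2k$ on $Y$, and

$$
\sum_je^{q_j}\ge e^\gamma\ \text{ on }S,\qquad\sum_je^{q_j}\le e^{-\gamma}\ \text{ on }Y\setminus S.
$$

We need two more standard facts. The first follows from (F1), and the second from Vershynin (2018, Theorem 4.4.5).

- **(F5)** For each $a>0$ there is $a'>0$ such that any family of at least $e^{am}$ subsets of an $m$-element set shatters a set of size at least $a'm$.
- **(F6)** An $h\times h$ matrix with independent centered entries bounded by $L$ has expected norm at most $CL\sqrt h$.

The first lemma follows the idea of the $k$-fold union constructions of Eisenstat and Angluin (2007) and Eisenstat (2009). We give a proof because we need polynomially bounded coefficients.

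**Lemma 8.** *For every $k\ge1$, there is a set $U_k$ of at least $ck\log(2k)$ nonzero points in the unit ball of $\mathbb R^6$ whose subsets can all be cut out by $k$ linear functions with coefficient norm at most $L_k$. Here $L_1=2\gamma$, and $L_k=k^C$ for $k\ge2$. The constants do not depend on $\gamma$.*

*Proof.* For $k=1$, take $U_1=\{e_1,e_2\}$ and the coefficients $\pm\gamma e_1\pm\gamma e_2$.

For $k\ge2$, put $A=\lceil\sqrt k\rceil$ and $r=\lceil\log_2(4kA)\rceil$. Consider the integer grid

$$
\{(s,t):\ 0\le s<r,\ 0\le t<2k+rA\},
$$

whose size is of order $k\log k$. Consider also the $2kA$ lines $t=as+b$ with integers $0\le a<A$ and $0\le b<2k$. Each line contains $r$ grid points, and we identify it with those points.

Draw $k$ lines independently and uniformly. Each draw passes through a given point with probability at most $1/(2k)$. If a line that was not drawn lies in the union, its $r$ points must lie on $r$ distinct draws. This has probability at most $k^r(2k)^{-r}\le1/(4kA)$.

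Hence at least $(2kA)^k/2$ sequences of draws have a union that contains no further line. Such a union determines the set of drawn lines, so it arises from at most $k^k$ of these sequences. There are therefore at least $(2A)^k/2\ge k^{k/2}$ distinct unions. By (F5), they shatter at least $ck\log(2k)$ grid points.

The union of the lines $(a_j,b_j)$ is cut out by

$$
q_j(s,t)=\log(2k)\,\{1-2(t-a_js-b_j)^2\}.
$$

Indeed, $e^{q_j}$ equals $2k$ on line $j$ and is at most $1/(2k)$ at the other grid points. Each $q_j$ is linear in $(1,s,t,s^2,st,t^2)$. Scale these vectors into the unit ball by a common factor. The coefficients then have norm at most $k^C$. $\square$

**Lemma 9.** *There is a universal $C_1\ge1$, independent of $\gamma$, such that the following hold for integers $k\ge1$ and $1\le h\le d_0$.*

*(a) There is a set of $h|U_k|$ points in the unit ball of $\mathbb R^{6d_0}$ whose subsets can all be cut out by $k$ linear functions with coefficient norm at most $L_k\sqrt h$.*

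*(b) There is a set of at least $c\,d_0h|U_k|$ points of norm at most $\sqrt3$ in $\mathbb R^{7d_0+6}$ whose subsets can all be cut out by $k$ functions $y^\top My+v^\top y$, with $M$ symmetric, $\|M\|\le C_1kL_k\sqrt h$ and $\|v\|\le L_k$.*

*Proof.* For each $S\subseteq U_k$, fix coefficient vectors $w_1(S),\dots,w_k(S)$ from Lemma 8.

(a) Place $h$ copies of $U_k$ in orthogonal coordinate blocks and concatenate the coefficient vectors.

(b) First consider the $m=h^2|U_k|$ points

$$
y(a,b,u)=(e_a,\ e_b\otimes u,\ u)\in\mathbb R^h\times\mathbb R^{6h}\times\mathbb R^6,\qquad a,b\in[h],\ u\in U_k.
$$

A subset of these points is an array $(S_{ab})$ of subsets of $U_k$. Let $\bar w_j$ be the average of $w_j(S)$ over all $S\subseteq U_k$. Let $N_j\in\mathbb R^{h\times6h}$ have $(a,b)$ block $(w_j(S_{ab})-\bar w_j)^\top$, and put

$$
q_j(y_1,y_2,y_3)=y_1^\top N_jy_2+\bar w_j^\top y_3.
$$

Then $q_j(y(a,b,u))=\langle w_j(S_{ab}),u\rangle$, so these functions cut out the subset.

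Choose the subset uniformly at random. Each $N_j$ consists of six $h\times h$ submatrices, each with independent centered entries bounded by $2L_k$. By (F6), Markov's inequality and a union bound,

$$
\max_j\|N_j\|\le C_1kL_k\sqrt h
$$

holds with probability at least $3/4$. Thus at least $\frac342^m\ge(3/2)^m$ subsets are cut out within this norm bound. By (F5), they shatter at least $cm$ points.

Take $\lfloor d_0/h\rfloor$ copies of the shattered set. Use disjoint coordinates for their first two factors and a common third factor. The resulting matrices $N_j$ are block diagonal, so their norm bound is unchanged, and $\bar w_j$ is the same for all copies. The symmetric matrix of the form $y_1^\top N_jy_2$ has norm $\|N_j\|/2$. $\square$

We now fix $\gamma=c_0/(2C_1)$. We also fix a universal $C_2\ge1$ such that $C_1kL_k\le c_0k^{C_2}$ for all $k\ge2$.

The next lemma realizes quadratic functions as logits of an admissible mixture. It also provides an anchor point $x_*$, which will make the gap an affine function of the data distribution.

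**Lemma 10.** *Assume $\zeta\le1/2$ and $\xi\le1/(4K)$. Let $1\le K'\le K-1$ with $\log K'\le c_0\beta$. For $k=2,\dots,K'+1$, let $q_k(y)=y^\top M_ky+v_k^\top y+s_k$ on $\mathbb R^m$, where $M_k$ is symmetric and*

$$
\|M_k\|\le c_0\alpha,\qquad\|v_k\|\le2c_0\beta,\qquad|s_k|\le c_0\beta.
$$

*Suppose that $m+2\le2d/3$, or that all $M_k=0$ and $m+3\le d$. For $\|y\|\le2$, define the following points in the ball of radius $R$ in $\mathbb R^d$:*

$$
x(y)=\tfrac R3(y,0,1,0,\dots,0),\qquad x_*=\tfrac R3(0_m,1,1,0,\dots,0).
$$

*Then some $\Theta\in\Phi_{\xi,\zeta,\nu}$ satisfies, for all such $y$,*

$$
\psi_1(x(y);\Theta)=\frac1{1+\sum_ke^{q_k(y)}},\qquad\psi_k(x_*;\Theta)\le\psi_k(x(y);\Theta)\quad(2\le k\le K). \tag{5}
$$

*If $\nu\ge R$ and all $M_k=0$, every covariance matrix can be taken to be $2\zeta I$.*

*Proof.* We first build a mixture of $K'+1$ components with equal weights.

*Step 1: extended logits.* Put $\lambda=19c_0\beta$ and $\bar y=(y,t,1)\in\mathbb R^{m+2}$. For $k\ge2$, let $\widetilde M_k=\mathrm{diag}(M_k,0,0)$ and $\tilde v_k=(v_k,-\lambda-s_k,s_k)$. Then $\|\tilde v_k\|\le23c_0\beta$. Let $\widetilde M_1=0$ and $\tilde v_1=0$, and define

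$$
\tilde q_k(\bar y)=\bar y^\top\widetilde M_k\bar y+\tilde v_k^\top\bar y.
$$

For $k\ge2$, this equals $q_k(y)$ when $t=0$, and it equals $-\lambda$ at $(y,t)=(0,1)$.

*Step 2: covariances.* Put $a=1/(2\zeta)$ and $\ell=d-m-2\ge1$. Let $\mathbf e$ be the last basis vector of $\mathbb R^{m+2}$, and set

$$
E_k=\frac{36}\alpha\begin{cases}\widetilde M_k+\frac12(\tilde v_k\mathbf e^\top+\mathbf e\tilde v_k^\top),&\nu<R,\\[2pt] \widetilde M_k,&\nu\ge R.\end{cases}
$$

If $\nu<R$, then $\beta\le2\alpha$. So in both cases $\|E_k\|\le36\cdot47c_0<1/4$. Either dimension assumption gives $\operatorname{rank}E_k\le2\ell$. Therefore

$$
\tau_k:=\det(I-E_k)^{-1/\ell}\in[16/25,\,16/9].
$$

Let $A_k=a\,\mathrm{diag}(I-E_k,\tau_kI_\ell)$ and $\Sigma_k=A_k^{-1}$. Every $A_k$ has determinant $a^d$, and its eigenvalues lie in $(a/2,2a)\subseteq(\zeta,1/\zeta)$. The covariance constraints thus hold. If $\nu\ge R$ and $M_k=0$, then $\Sigma_k=2\zeta I$.

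*Step 3: means.* If $\nu<R$, let $\mu_k=0$. If $\nu\ge R$, write $\mu_k=(\mu_k',\mu_k'')\in\mathbb R^{m+2}\times\mathbb R^\ell$, and define $\mu_k'$ by

$$
a(I-E_k)\mu_k'=\frac3R\tilde v_k.
$$

Here $\beta\le4aR\nu$, so $\|\mu_k'\|\le552c_0\nu\le\nu/8$. Consequently $a\,\mu_k'^\top(I-E_k)\mu_k'\le a\nu^2/32$. Choose $\mu_k''$ so that $\mu_k^\top A_k\mu_k=a\nu^2/32$. Then $\|\mu_k''\|\le\nu/4$, and $\|\mu_k\|\le\nu$.

In both cases, the intercepts $b_k$ in (2) are all equal. Since $aR^2/18=\alpha/36$, the logit at $x=\frac R3(\bar y,0)$ equals $\tilde q_k(\bar y)$ plus a term independent of $k$. This proves the identity in (5).

*Step 4: the anchor.* For $\|y\|\le2$, we have $|q_k(y)|\le9c_0\beta$. Hence, for $k\ge2$,

$$
\frac1{\psi_k(x(y))}\le1+K'e^{18c_0\beta}\le K'+e^\lambda=\frac1{\psi_k(x_*)}.
$$

*Step 5: exactly $K$ components.* Keep component 1. Split the other $K'$ components, as evenly as possible, into $K-1$ copies in total, dividing each weight equally among its copies. This preserves (5). Every weight is at most $1/2<1-\xi$ and at least

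$$
\frac1{(K'+1)\lceil(K-1)/K'\rceil}\ge\frac1{4(K-1)}>\xi.\qquad\square
$$

**Lemma 11.** *Under the hypotheses of Theorem 2, with $c_*$ small enough, the ball of radius $R$ contains a point $x_*$ and a finite set $X$ with $|X|\ge\max\{2,cV(K_-)\}$ such that the following holds. For every $S\subseteq X$, some $\Theta_S\in\Phi_{\xi,\zeta,\nu}$ satisfies*

$$
\psi_1\le\tfrac12-\tfrac\gamma{16}\ \text{ on }S,\qquad\psi_1\ge\tfrac12+\tfrac\gamma{16}\ \text{ on }X\setminus S, \tag{6}
$$

*and $\psi_k(x_*)\le\psi_k(x)$ for all $x\in X$ and $k\ge2$.*

*Proof.* Write $K_0=K_-$. If $K_0\ge3$, then $\log K_0\le c_*\Gamma$. The inequality $e^t-1\ge te^{t/2}$ then gives

$$
\beta\ge c_*^{-1}K_0^{1/(2c_*d)}\log K_0. \tag{7}
$$

Take $c_*\le c_0$. Then $\log K'\le c_0\beta$ for all $1\le K'\le K_0-1$, including when $K_0=2$.

By (5), the inequalities (6) follow from

$$
\sum_ke^{q_k}\ge1+\gamma\ \text{ on }S,\qquad\sum_ke^{q_k}\le1-\gamma/4\ \text{ off }S. \tag{8}
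$$

It therefore suffices to achieve (8) for all subsets of a large enough set, using at most $K_0-1$ functions that meet the conditions of Lemma 10. The set $U_1$ always works, because $L_1\le c_0$. So we need only obtain $cV(K_0)$ points.

*Case $9\le d<30$.* Use $U_k$ with $k=K_0-1$, so that $m=6$. If $k\ge2$ and $c_*\le1/(60C_2)$, then (7) gives $L_k\le c_0K_0^{C_2}\le c_0\beta$. Since $d$ is bounded, $|U_k|\ge cK_0\log K_0\ge cV(K_0)$.

*Case $d\ge30$.* Put $d_0=\lfloor d/30\rfloor\ge d/60$. We carry out one construction twice, using Lemma 9(a) with $\omega=\beta$ and Lemma 9(b) with $\omega=\alpha$. Set

$$
h=\min\{d_0,\lfloor\omega^2\rfloor\},\qquad k=\min\Big\{K_0-1,\ \max\big(1,\lfloor(\omega^2/d)^{1/(2C_2)}\rfloor\big)\Big\}.
$$

Then $C_1kL_k\sqrt h\le c_0\omega$. For $k=1$ this follows from the choice of $\gamma$, and for $k\ge2$ from the choice of $C_2$. Moreover,

$$
h\log(2k)\ge c\,d\log\min\{K_0,\,1+\omega^2/d\}. \tag{9}
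$$

To see (9), note that $h\ge\omega^2/60$ if $\omega^2\le d$. Otherwise $h=d_0$, and $2k$ is at least both $2$ and $\min\{K_0,(\omega^2/d)^{1/(2C_2)}\}$.

Let $Y$ be the set from Lemma 9, and put $J=\lfloor(K_0-1)/k\rfloor$, so that $Jk\ge K_0/4$. We place $J$ copies of $Y$ at separated locations.

By volume comparison, the unit ball of $\mathbb R^{d_0}$ contains $J$ points at mutual distances at least $J^{-1/d_0}$. Lifting them to a hemisphere gives unit vectors $u_1,\dots,u_J\in\mathbb R^{d_0+1}$ with

$$
1-\langle u_a,u_b\rangle\ge\tfrac12K_0^{-120/d}\qquad(a\ne b).
$$

Use the points $(y,u_a)$ with $y\in Y$ and $a\in[J]$. They have norm at most 2, and their dimension $m$ satisfies $m+2\le8d_0+9\le2d/3$.

Given a subset $S$ of these points, let $q_{a1},\dots,q_{ak}$ cut out its $a$th slice, and define

$$
\hat q_{aj}(y,u)=q_{aj}(y)+c_0\beta(\langle u_a,u\rangle-1).
$$

These $Jk\le K_0-1$ functions satisfy the norm conditions of Lemma 10.

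At $(y,u_a)$, the functions with first index $a$ keep their original values. Other first indices occur only if $K_0\ge3$. In that case, for $c_*\le1/240$, inequality (7) bounds their total contribution to the sum in (8) by

$$
2K_0^2\exp\big(-\tfrac12c_0\beta K_0^{-120/d}\big)\le2K_0^{\,2-c_0/(2c_*)}.
$$

This is at most $\gamma/4$ for a small enough universal $c_*$. Since $e^\gamma\ge1+\gamma$ and $e^{-\gamma}\le1-\gamma/2$, we obtain (8).

By (9), the two constructions have at least

$$
cK_0d\log\min\{K_0,1+\beta^2/d\}\quad\text{and}\quad cK_0d^2\log\min\{K_0,1+\alpha^2/d\}
$$

points, respectively. The larger one has at least $cV(K_0)$ points. $\square$

### B.2 Main Proof

By symmetry, assume $n_1=n'$. Take $X$ and $x_*$ from Lemma 11, and put $m=|X|$. Let group 2 consist of copies of $x_*$. Let group 1 have distribution $p$ on $X$; every rational $p$ arises from a finite dataset. Write $\Delta_p$ for the resulting gap.

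At $\Theta_S$, the differences $\sum_xp(x)\psi_k(x)-\psi_k(x_*)$ are nonnegative for $k\ge2$, and their sum over all $k$ is zero. The largest absolute difference is therefore attained at $k=1$:

$$
\Delta_p(\Theta_S)=\psi_1(x_*;\Theta_S)-\sum_{x\in X}p(x)\psi_1(x;\Theta_S). \tag{10}
$$

For two distributions $p$ and $p'$, take $S=\{x:p(x)>p'(x)\}$. Then (6) and (10) give

$$
\sup_{\Theta\in\Phi_{\xi,\zeta,\nu}}\{\Delta_p(\Theta)-\Delta_{p'}(\Theta)\}\ge\sum_x\{p(x)-p'(x)\}\big\{\tfrac12-\psi_1(x;\Theta_S)\big\}\ge\frac\gamma{16}\|p-p'\|_1. \tag{11}
$$

**Proof of (a).** Let $p$ be uniform, and let $\hat p$ be the empirical distribution of the $n'$ draws from group 1. Then $\Delta(\cdot;\mathcal D_n)=\Delta_{\hat p}$.

Each count is binomial, with variance $v\ge n'/(2m)$ and fourth central moment at most $v+3v^2$. By Hölder's inequality, its mean absolute deviation is at least

$$
\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\tfrac12\min\{v,\sqrt v\}.
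$$

Hence $\mathbb E\|p-\hat p\|_1\ge\frac14\min\{1,\sqrt{m/n'}\}$. Applying (11) proves (a).

**Proof of (b).** Consider a finite family of distributions at mutual $\ell_1$ distances at least $t$. By (11), an estimator with uniform error below $\gamma t/32$ identifies the true member of the family. We apply the standard testing bounds of Tsybakov (2009, Chapter 2) to two families. In each case, choose $\eta$ rational and between one half of the stated value and the value itself.

First take $\eta$ near $\min\{1/4,\sqrt{\log(1/(4\delta))/(16n')}\}$, and let $p_\pm=(\frac12\pm\eta,\frac12\mp\eta)$ on two points of $X$. Their distance is $4\eta$, and $\mathrm{KL}(p_+\|p_-)\le16\eta^2$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least

$$
\tfrac14\exp\{-n'\,\mathrm{KL}(p_+\|p_-)\}\ge\delta.
$$

Since $\delta\le1/8$, the error is at least $c\min\{1,\sqrt{\log(1/\delta)/n'}\}$ with probability at least $\delta$. This proves (b) when $m<64$.

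If $m\ge64$, make $m$ even by discarding a point if necessary, and take $\eta$ near $\min\{1/2,\sqrt{m/(100n')}\}$. Pair the points. For $s\in\{\pm1\}^{m/2}$, let $p_s$ give masses $(1\pm\eta s_j)/m$ to the $j$th pair.

The Varshamov–Gilbert bound provides at least $2^{m/16}$ sign vectors at mutual Hamming distances at least $m/16$. The corresponding distributions have mutual $\ell_1$ distances at least $\eta/4$. Each has divergence at most $\eta^2$ from the uniform distribution. By Fano's inequality, every test errs under some member with probability at least

$$
1-\frac{n'\eta^2+\log2}{(m/16)\log2}\ge\frac12.
$$

So the error is at least $c\min\{1,\sqrt{m/n'}\}$ with probability at least $1/2$. Taking the larger of the two bounds and using $m\ge cV(K_-)$ proves (b). $\square$

## C. Proof of Corollary 5

(a) With a common covariance, the quadratic term in (2) cancels in the softmax. Only the second feature block remains in Section A.2. The quadratic term can also be omitted from $\mathcal Q$ in Lemma 7, which removes the factor $d$ from that bound. The second summand of $V(k)$ is at least $k\log2$, so the rest of the upper-bound proof is unchanged.

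For the lower bound, use only the linear constructions in Lemma 11. When $\nu\ge R$, Lemma 10 realizes them with $\Sigma_k=2\zeta I$.

(b) The additive gap equals $2\max_S(P_1-P_2)\psi_S$, so its sub-sampling error is at most $2(E_1+E_2)$. For the datasets in Section B.2, it equals $2\Delta_p(\Theta_S)$ at every $\Theta_S$. Hence (11) and the lower bounds carry over. $\square$
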